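# On the Global Convergence of the Newton Interior-Point Method: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work we give a short proof of the global convergence theorem of El-Bakry, Tapia, Tsuchiya, and Zhang for their primal-dual Newton interior-point method. We show that the two centrality tests and the sufficient decrease test all follow, by convexity, from one bound on the linearization error. We assume twice continuously differentiable data, centering parameters bounded away from zero and one, linear independence of the relevant constraint gradients at one limit point, and nonsingularity of the reduced Newton matrix at interior points of the region containing the iterates. No Lipschitz condition is needed. The independence and nonsingularity hypotheses are taken in the sense in which the original proof uses them. Two examples show that the theorem is false if either is taken only in its literal printed form.

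**Keywords:** Interior-point methods, primal-dual methods, nonlinear programming, centrality conditions, global convergence.

## 1 Introduction

El-Bakry, Tapia, Tsuchiya, and Zhang (Ref. 1) extended the primal-dual interior-point method from linear to general nonlinear programming. Their main global result, Theorem 6.1, says that under suitable assumptions a linesearch version of the method drives the Karush-Kuhn-Tucker (KKT) residual to zero. Durazzi (Ref. 2) generalized the algorithm and interpreted it as an inexact Newton method. Durazzi and Ruggiero (Ref. 3) replaced the linear independence hypothesis by a boundedness hypothesis on multipliers. Lai and Yoshise (Ref. 4) carried the theorem over to Riemannian manifolds, following the procedure of Ref. 1.

That procedure takes three propositions, three lemmas, and a corollary. It bounds the whole sequence of iterates and of inverse Jacobians, estimates the steplength separately for each centrality test, and then distinguishes two cases, one of which calls on an outside theorem about backtracking.

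Our objective is to replace this by one convexity argument. The centrality tests say that the residual lies in a convex cone, and the merit function is a convex function of the residual. The residual at a trial point is a convex combination of the current residual and a vector close to the Newton target. One fixed ball around the normalized target therefore settles all three tests at every iteration (Lemma 3.1). After that, it is enough to look at a single limit point. The proof is self-contained, and we know of no shorter one.

Several ingredients are borrowed. Expanding the trial residual as a convex combination plus an error is standard in infeasible interior-point methods; see Kojima, Megiddo, and Mizuno (Ref. 5). It appears test by test in Ref. 1, which is also the source of our descent estimate and of the normalization argument for the multipliers. The use of a convex set of residuals together with a central vector comes from the potential reduction methods of Wang, Monteiro, and Pang (Ref. 6) and Monteiro and Pang (Ref. 7). Arguing at one limit point with nonsingular Jacobian is the approach of Eisenstat and Walker (Ref. 8). Our contribution is the joint treatment of the three tests and the short proof that results.

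One qualification is necessary. Assumptions A6.3 and A6.4 of Ref. 1, read literally, say less than the proof there takes from them, and under that reading the theorem is false. We prove the full conclusion, for the unchanged algorithm, under hypotheses implied by those that the original proof actually uses.

In Section 2 we state the algorithm, and in Section 3 we study its steplength tests. The theorem is proved in Section 4. Section 5, which is not needed for the proof, compares our assumptions with the printed ones and gives the counterexamples. Section 6 contains concluding remarks.

## 2 Formulation of the Global Algorithm

Consider the problem

$$\begin{array}{ll} \textit{minimize} & f(x)\\ \textit{subject to} & h(x)=0,\quad g(x)\ge 0,\end{array}\tag{1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^m$, and $g:\mathbf R^n\to\mathbf R^p$ with $p\ge1$. Let $L=f(x)+y^Th(x)-z^Tg(x)$ and $v=(x,y,s,z)$. We write $S=\mathrm{diag}(s)$ and $Z=\mathrm{diag}(z)$, denote the vector of ones by $e$, and use the Euclidean norm. Set

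$$G(v)=\begin{pmatrix}\nabla_xL(x,y,z)\\ h(x)\\ g(x)-s\end{pmatrix},\qquad F(v)=\begin{pmatrix}G(v)\\ ZSe\end{pmatrix},\qquad \hat e=\begin{pmatrix}0\\ e\end{pmatrix},\qquad \phi(v)=\|F(v)\|^2 .$$

The KKT conditions for (1) are $F(v)=0$ and $(s,z)\ge0$.

A starting point $v_0$ with $(s_0,z_0)>0$ and $G(v_0)\neq0$ determines the constants

$$\tau_1=\frac{\min(Z_0S_0e)}{s_0^Tz_0/p},\qquad \tau_2=\frac{s_0^Tz_0}{\|G(v_0)\|}.$$

For $\gamma>0$ define

$$K(\gamma)=\{(a,b)\in\mathbf R^{n+m+p}\times\mathbf R^p:\ \min(b)\ge\gamma\tau_1e^Tb/p,\ \ e^Tb\ge\gamma\tau_2\|a\|\}.$$

The centrality tests $f^I\ge0$ and $f^{II}\ge0$ of Ref. 1 say exactly that $F(v)\in K(\gamma)$. Three facts are immediate from the definition.

**(a)** $K(\gamma)$ is a closed convex cone, and it grows as $\gamma$ decreases.

**(b)** Every nonzero $(a,b)\in K(\gamma)$ has $b>0$.

**(c)** If $\gamma\tau_1<1$, then $\hat e$ is an interior point of $K(\gamma)$.

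The following is Algorithm 2 of Ref. 1 with exit tolerance zero. We write $\phi_k=\phi(v_k)$ and $\phi_k(\alpha)=\phi(v_k+\alpha\Delta v_k)$.

---

**Algorithm 1 (Global Algorithm)**

*Fix $\rho\in(0,1)$ and $\beta\in(0,1/2]$, and set $\gamma_{-1}=1$. For $k=0,1,2,\ldots$, do*

**(1)** *If $F(v_k)=0$, stop.*

**(2)** *Choose $\sigma_k\in(0,1)$, set $\mu_k=\sigma_ks_k^Tz_k/p$, and solve*

$$F'(v_k)\Delta v_k=-F(v_k)+\mu_k\hat e.\tag{2}$$

**(3)** *Choose $\gamma_k\in[1/2,\gamma_{k-1}]$ with $\gamma_k\tau_1<1$. Let $\bar\alpha_k$ be the largest number in $[0,1]$ such that every $\alpha\in[0,\bar\alpha_k]$ satisfies*

$$F(v_k+\alpha\Delta v_k)\in K(\gamma_k).\tag{3}$$

**(4)** *Let $\alpha_k$ be the first of the numbers $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\ldots$ that satisfies*

$$\phi_k(\alpha)\le\phi_k+\alpha\beta\phi_k'(0).\tag{4}$$

**(5)** *Set $v_{k+1}=v_k+\alpha_k\Delta v_k$.*

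---

Since $\tau_1\le1$, the requirement $\gamma_k\tau_1<1$ holds for every $\gamma_k\in(0,1)$, which is the range in which Ref. 1 defines the tests.

**Proposition 2.1** *At every iterate at which the algorithm does not stop, we have $F(v_k)\in K(\gamma_k)$, $(s_k,z_k)>0$, and*

$$\phi_k'(0)=-2(\phi_k-\mu_ks_k^Tz_k)<0,\qquad \phi_{k+1}\le[1-2\beta\alpha_k(1-\sigma_k)]\,\phi_k.\tag{5}$$

**Proof:** The inclusion follows from $F(v_0)\in K(1)$, (3), and (a). Suppose that $(s_k,z_k)>0$. The last block of (2) gives

$$Z_ks_{k+1}+S_kz_{k+1}=(2-\alpha_k)Z_kS_ke+\alpha_k\mu_ke>0 .$$

Hence $[s_{k+1}]_i$ and $[z_{k+1}]_i$ are not both nonpositive. If $F(v_{k+1})\ne0$, their product is positive by (b), so both are positive.

The formula for $\phi_k'(0)$ follows from (2). By the Cauchy-Schwarz inequality, $\mu_ks_k^Tz_k=\sigma_k(s_k^Tz_k)^2/p\le\sigma_k\phi_k$. Together with (4), this gives (5). □

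If the algorithm stops, the same display shows that $(s,z)\ge0$ at the last iterate, which is then a KKT point. From now on we consider infinite sequences. By Proposition 2.1 they lie in the closed set

$$\Omega=\{v:\ (s,z)\ge0,\ \ \phi(v)\le\phi_0,\ \ F(v)\in K(1/2)\}.$$

This is the set $\Omega(0)$ of Ref. 1, with the sign condition made explicit.

## 3 Interpretation of the Steplength Tests

The next lemma is the heart of the proof.

**Lemma 3.1** *Suppose that $\sigma_k\le\bar\sigma<1$ for all $k$. There is a $\delta>0$, independent of $k$, such that (3) and (4) hold for every $\alpha\in(0,1]$ with*

$$\|F(v_k+\alpha\Delta v_k)-F(v_k)-\alpha F'(v_k)\Delta v_k\|\le\delta\alpha\mu_k.\tag{6}$$

*In particular, if $\hat\alpha\in(0,1]$ and (6) holds for all $\alpha\in(0,\hat\alpha]$, then $\alpha_k\ge\rho\hat\alpha$.*

**Proof:** By (c) and $\|\hat e\|^2=p$, we can choose $\delta>0$ so that

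$$\|u-\hat e\|\le\delta\quad\Longrightarrow\quad u\in K(\gamma_0)\ \text{ and }\ \|u\|^2\le p/\bar\sigma .$$

In view of (2), condition (6) says that, for one such $u$,

$$F(v_k+\alpha\Delta v_k)=(1-\alpha)F(v_k)+\alpha\mu_ku.$$

Both $F(v_k)$ and $\mu_ku$ lie in the convex cone $K(\gamma_k)$, so (3) holds. Moreover, $\|\mu_ku\|^2\le\mu_k^2p/\sigma_k=\mu_ks_k^Tz_k$. The convexity of $\|\cdot\|^2$ and (5) now give

$$\phi_k(\alpha)\le(1-\alpha)\phi_k+\alpha\mu_ks_k^Tz_k=\phi_k+\tfrac12\alpha\phi_k'(0).$$

This implies (4), because $\beta\le1/2$ and $\phi_k'(0)<0$.

For the last assertion, note that $\bar\alpha_k\ge\hat\alpha$ and that Step (4) rejects no trial value in $(0,\hat\alpha]$. □

Since $\mu_k>0$, differentiability of $F$ at $v_k$ gives (6) for all small $\alpha$. Thus Steps (3) and (4) produce a positive steplength whenever (2) can be solved.

## 4 Global Convergence Theory

Let $I=\{i:\liminf_k[s_k]_i=0\}$. For $s>0$ define

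$$W(v)=\nabla_x^2L(x,y,z)+\nabla g(x)S^{-1}Z\nabla g(x)^T,\qquad H(v)=\begin{pmatrix}W(v)&\nabla h(x)\\ \nabla h(x)^T&0\end{pmatrix}.$$

We make the following assumptions.

**A4.1:** (Smoothness) The functions $f,h,g$ are twice continuously differentiable on an open set containing the points $x_k$ and their limit points.

**A4.2:** (Regularity) The sequence $\{x_k\}$ has a limit point $x^*$ at which the gradients $\nabla h_1,\ldots,\nabla h_m$ and $\nabla g_i$, $i\in I$, are linearly independent.

**A4.3:** (Nonsingularity) The matrix $H(v)$ is nonsingular for $v\in\Omega$ with $(s,z)>0$.

**Lemma 4.1** *Under A4.1 and A4.2, the sequence $\{v_k\}$ has a limit point $v^*=(x^*,y^*,s^*,z^*)$.*

**Proof:** The residuals $F(v_k)$ are bounded, so we may pass to a subsequence on which $x_k\to x^*$ and $s_k\to s^*$. It suffices to show that $(y_k,z_k)$ is bounded on this subsequence. If it is not, pass to a further subsequence on which $\|(y_k,z_k)\|\to\infty$ and $(y_k,z_k)/\|(y_k,z_k)\|\to(\bar y,\bar z)\ne0$. Dividing the bounded vectors $\nabla_xL(x_k,y_k,z_k)$ and $Z_kS_ke$ by $\|(y_k,z_k)\|$ gives, in the limit,

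$$\nabla h(x^*)\bar y-\nabla g(x^*)\bar z=0,\qquad S^*\bar z=0.$$

The second equation shows that $\bar z_i=0$ for $i\notin I$. The first then contradicts A4.2. □

**Theorem 4.1 (Global Convergence)** *Let $\{v_k\}$ be an infinite sequence generated by Algorithm 1, with $\{\sigma_k\}$ bounded away from zero and one. If A4.1-A4.3 hold, then $F(v_k)\to0$, and the $x$-component of every limit point of $\{v_k\}$ is a KKT point of problem (1).*

**Proof:** By Lemma 4.1, some subsequence of $\{v_k\}$ converges to a point $v^*\in\Omega$. Suppose that $F(v^*)\ne0$. Then $(s^*,z^*)>0$ by (b).

The matrix $F'(v^*)$ is nonsingular. Indeed, if $F'(v^*)\Delta v=0$, the last two block rows give $\Delta s=\nabla g(x^*)^T\Delta x$ and $\Delta z=-(S^*)^{-1}Z^*\Delta s$. The first two then read $H(v^*)(\Delta x,\Delta y)=0$, so $\Delta v=0$ by A4.3.

Along the subsequence, therefore, $\Delta v_k$ is bounded, by (2), and $\mu_k$ is bounded away from zero, since $(s^*)^Tz^*>0$. For small $\alpha$ and large $k$ in the subsequence, the left side of (6) is at most

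$$\alpha\,\|\Delta v_k\|\max_{0\le t\le\alpha}\|F'(v_k+t\Delta v_k)-F'(v_k)\|.$$

Since $F'$ is continuous at $v^*$, there is an $\hat\alpha\in(0,1]$ such that (6) holds for all $\alpha\in(0,\hat\alpha]$ and all large $k$ in the subsequence. Lemma 3.1 gives $\alpha_k\ge\rho\hat\alpha$ for these $k$. By (5), the nonincreasing sequence $\{\phi_k\}$ is reduced by a fixed factor infinitely often. Hence $\phi(v^*)=0$, a contradiction.

Thus $F(v^*)=0$, and $\phi_k\to0$ by monotonicity. Every limit point of $\{v_k\}$ therefore satisfies $F(v)=0$ and $(s,z)\ge0$. □

**Remark** Assumption A4.2 served only to produce $v^*$, and A4.3 was used only at $v^*$. The lower bound on $\sigma_k$ served only to keep $\mu_k$ away from zero along the subsequence. So the proof also covers Algorithm 1 with the rule $\sigma_k=\min(\eta_1,\eta_2s_k^Tz_k)$, where $0<\eta_1<1$ and $\eta_2>0$. This is the rule used in the experiments of Ref. 1.

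## 5 Interpretation of the Assumptions

In our notation, the printed assumptions of Ref. 1 are as follows.

**A6.1:** On $\Omega$, the data are twice continuously differentiable, $G'$ is Lipschitz continuous, and $\nabla h$ has full column rank.

**A6.2:** The sequence $\{x_k\}$ is bounded.

**A6.3:** The matrix $W(v)$ is invertible on compact subsets of $\Omega$ on which $s$ is bounded away from zero.

**A6.4:** The gradients listed in A4.2 are linearly independent at $x_k$ for all large $k$.

Assumption A4.1 is the smoothness in A6.1, which Ref. 1 applies on the closure of $\{x_k\}$. We do not need the Lipschitz condition.

The proof of Lemma 6.1 in Ref. 1 invokes A6.4 to exclude a fixed nontrivial combination of the gradients that tends to zero along a subsequence. Given A6.2, this means independence at every limit point of $\{x_k\}$. Assumption A4.2 asks for it at one.

The proof of Lemma 6.2 in Ref. 1 invokes A6.1 and A6.3 to assert that $H(v)$ is invertible, with uniformly bounded inverse. Assumption A4.3 asks only for invertibility. It follows from the printed assumptions when $m=0$ or when $W$ is positive definite, but not in general.

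Theorem 4.1 therefore contains Theorem 6.1 of Ref. 1 with its assumptions understood as they are used there. We now show that neither of the last two readings can be avoided. Failures of Newton linesearch methods near degenerate points are well known; see Wächter and Biegler (Ref. 9) and Byrd, Marazzi, and Nocedal (Ref. 10). The examples below are arranged so that all the printed assumptions hold.

**Proposition 5.1** *There are two infinite runs of Algorithm 1, with constant $\sigma_k$, for which A6.1-A6.4 hold as printed and $\|F(v_k)\|\ge1$ for all $k$. The first also satisfies A4.1 and A4.3. The second also satisfies A4.1 and A4.2.*

**Proof:** *First run.* Let $n=p=1$, $m=0$, $f=0$, and $g(x)=-1-x^2$. Then

$$F(v)=(2xz,\ -1-x^2-s,\ sz),\qquad H=W=2z+4x^2z/s .$$

Start from $x=s=z=1$, so that $\phi_0=14$ and $\tau_2=1/\sqrt{13}$. Take $\sigma_k=\sigma=1/30$ and $\gamma_k=1/2$. On $\Omega$ we have $\|G\|\ge1$ and $x$ bounded, and (b) gives $(s,z)>0$, so $W>0$. Hence the run is well defined and infinite. Since $G$ is quadratic, A6.1-A6.3, A4.1, and A4.3 hold.

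For A6.4 it suffices to show that $x_k\ne0$ for all $k$. If $x_k\ne0$, the first and third rows of (2) give

$$\frac{\Delta x_k}{x_k}+\frac{\Delta z_k}{z_k}=-1,\qquad \frac{\Delta s_k}{s_k}+\frac{\Delta z_k}{z_k}=\sigma-1 .$$

If $x_{k+1}=0$, these imply $z_{k+1}=(2-\alpha_k)z_k$ and $s_{k+1}=\alpha_k\sigma s_k$. Then

$$s_{k+1}z_{k+1}\le\sigma s_kz_k\le\frac{\sqrt{14}}{30}<\frac1{2\sqrt{13}}\le\frac{\tau_2}{2}\,\|G(v_{k+1})\|,$$

which violates (3).

*Second run.* Let $x=(\xi,\eta)$, $f=\xi\eta+\xi+\xi^5/5$, $h=\eta$, and $g\equiv1$. Then

$$F(v)=(\eta+1+\xi^4,\ \xi+y,\ \eta,\ 1-s,\ sz),\qquad \det W=-1,\qquad \det H=-4\xi^3 .$$

Start from $(\xi,\eta,y,s,z)=(1,0,-1,1,1/2)$. Take $\beta=1/2$, $\gamma_k=1/2$, and any constant $\sigma_k=\sigma\in(0,1)$. The three middle components of $F$ are affine and vanish initially, so they vanish at every iterate. Thus $F(v_k)=(q,0,0,0,z)$ with $q=1+\xi^4\ge1$. As long as $\xi\ne0$, system (2) has a unique solution, with

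$$\Delta\xi=-q/(4\xi^3),\qquad \Delta z=-(1-\sigma)z.$$

In particular, $z\le1/2$ throughout.

A step to $\xi=0$ would have length $\alpha=4\xi^4/q$. For this step, (4) reads

$$1+z^2[1-\alpha(1-\sigma)]^2\le(1-\alpha)q^2+z^2[1-\alpha(1-\sigma)].$$

This would imply

$$1\le(1-\alpha)q^2+\alpha z^2\le q^2-4\xi^4q+\xi^4=1-\xi^4-3\xi^8,$$

which is false. So $\xi$ never vanishes, and the run is well defined and infinite.

Finally, $x$ is bounded on $\Omega$, so the polynomial matrix $G'$, which depends only on $\xi$, is Lipschitz there. The gradient $\nabla h=(0,1)^T$ is constant, and $I$ is empty because $s_k=1$. Hence A6.1-A6.4, A4.1, and A4.2 hold. □

## 6 Concluding Remarks

Viewed in the space of residuals, the three steplength tests of the Newton interior-point method are all met once the linearization error is small compared with $\alpha\mu_k$. This was shown in Section 3. Near a limit point with nonzero residual and nonsingular Jacobian, that condition holds on a fixed interval of steplengths, so no such limit point can exist. In Section 4 the regularity and nonsingularity assumptions were needed only to supply a limit point to which this reasoning applies. The examples of Section 5 show that they must be understood as conditions on a limit point and on the whole reduced matrix $H$, respectively.
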